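\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cO}{\mathcal{O}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Optimal viscosity exponents in quantum algorithms for regularized Wasserstein proximal operators with Lipschitz potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
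We study how the cost of preparing the amplitude-encoded output $\ket{\rho_T}$ of the regularized Wasserstein proximal operator grows as the viscosity $\beta$ decreases. Let the potential be $\Lambda$-Lipschitz, let $T$ be the evolution time, and suppose that $\|\rho_0\|_{L^2}\le g\|\rho_T\|_{L^2}$. We give a quantum algorithm that uses $\cO(g\,\e^{\Lambda^2T/(4\beta)})$ preparations of the initial density and $g\,\e^{9\Lambda^2T/(32\beta)}$ evaluations of the potential, the latter up to a polynomial in $\Lambda^2T/\beta$ and $\log(2+g/\varepsilon)$, where $\varepsilon$ is the error. Neither count depends on the dimension or on the range of the potential. In dimension at least a constant times $(\Lambda^2T/\beta)^2$, neither of the constants $1/4$ and $9/32$ can be lowered in a bound proportional to $g$. The first count is tight for every $g$ not too close to its minimum, even if the potential is known. The second is shown to be tight near that minimum. We also show that the viscosity-independent bound stated by Jin, Liu and Yu cannot hold for any algorithm.
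\end{abstract}

\section{Introduction}

The Wasserstein proximal operator (WPO) is one step of the JKO scheme \cite{JKO}. Li, Liu and Osher \cite{LLO} regularized it by a viscosity $\beta$ and obtained an explicit heat-kernel formula, which has since been used in sampling \cite{TOL} and in generative modeling \cite{ZLLKO}. The regularized operator approximates the original one when $\beta$ is small, so the dependence of an algorithm on $\beta$ decides how useful it is.

Jin, Liu and Yu \cite{JLY} turned this formula into a quantum algorithm for the state $\ket{\rho_T}$, whose amplitudes are the values of the terminal density. It consists of two heat equation solves, a Hadamard division and a Hadamard product. For a potential with $0\le V\le V^*$, their estimates first contain powers of $\e^{V^*/\beta}$. After a rescaling, their Theorem~3.4 states bounds that do not depend on $\beta$. That rescaling changes the regularized operator (Remark~\ref{rem:scaling}), which leaves open how much of the exponential factor can be removed.

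We answer this for $\Lambda$-Lipschitz potentials. Every periodic $C^1$ potential is of this kind for some $\Lambda$. Put
\begin{equation}\label{eq:a}
a^2=\frac{\Lambda^2T}{2\beta},\qquad \alpha_*=\e^{a^2/2}=\e^{\Lambda^2T/(4\beta)},
\end{equation}
and let $g$ be a known bound on $\|\rho_0\|_{L^2}/\|\rho_T\|_{L^2}$, the norm ratio that appears in quantum solvers for linear evolutions. This ratio is always at least $1/\alpha_*$. Our results are as follows.
\begin{itemize}
\item \textbf{An algorithm} (Theorem~\ref{thm:state}). In every dimension, $\ket{\rho_T}$ can be prepared to error $\varepsilon$ with $\cO(g\alpha_*)$ preparations of $\ket{\rho_0}$ and
\[
g\,\e^{9a^2/16}\poly\bigl(a,\log(2+g/\varepsilon)\bigr)
\]
evaluations of $V$.
\item \textbf{A lower bound on state preparations} (Theorem~\ref{thm:lowerU}). If $a\ge1$, $d\ge30a^4$ and $g\ge8/\alpha_*$, then $\Omega(g\alpha_*)$ preparations are necessary, even for one fixed, known potential. A bounded periodic variant of the example rules out the $\beta$-independent bound of \cite{JLY} in its own oracle model (Corollary~\ref{cor:torus}).
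\item \textbf{A lower bound on evaluations} (Theorem~\ref{thm:lowerV}). If $a$ is large, $d\ge61a^4$ and $Ca^4/\alpha_*\le g\le1$, then
\[
\Omega\Bigl(a^{-8}g\,\exp\Bigl(\frac{a^2}{2}+\frac{\log^2g}{4a^2}\Bigr)\Bigr)
\]
evaluations are necessary, even for one fixed, known initial density. At the lower end of the range of $g$, this is $\Omega(a^{-9}g\,\e^{9a^2/16})$.
\end{itemize}
Thus the best coefficients of $g$ are $\e^{\Lambda^2T/(4\beta)}$, up to a constant, and $\e^{9\Lambda^2T/(32\beta)}$, up to a polynomial in $a$. We do not determine the number of evaluations for each separate $g$: at $g=1$ the constant in its exponent lies between $1/4$ and $9/32$. All our bounds count queries, and we make no claim about gate counts.

The Hadamard operations of \cite{JLY} rest on the diagonal block-encoding of \cite{RR}. Faster Hadamard products were recently obtained from Fourier regularity \cite{HNZM} and from collision finding \cite{BEM}. Our lower bounds concern the whole task, so they limit any such improvement of its parts. A single column of the WPO is a Lipschitz tilt of a Gaussian, known in sampling as the restricted Gaussian oracle \cite{LST}. Transport estimates for these tilts are given in \cite{BP}, and their dimension-free classical sampling complexity is studied in \cite{Tilt}. We claim no novelty for classical sampling. Our subject is the action of the full operator on amplitudes, which has different exponents.

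The algorithm combines time marching with singular value amplification, as in \cite{FLT}, and quantum fast-forwarding \cite{AS} of a Markov chain. The first lower bound uses the principle that a solver cannot cheaply separate nearby inputs, as in \cite{ALWZ}. The second uses the adversary method \cite{Amb}. The main work is to find potentials, and an analysis of the chain, for which the exponents meet.

Section~\ref{sec:problem} fixes the problem and the query model. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Problem description and algorithm overview}\label{sec:problem}

Throughout, $\|\cdot\|$ is the $L^2$ norm or the associated operator norm. The letters $c,C$ and the constants in $\cO$ and $\Omega$ are positive and absolute.

\subsection{The regularized WPO in heat-kernel form}

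Measure lengths in units of $\sqrt{2\beta T}$, and set
\[
f(x)=-\frac{V(\sqrt{2\beta T}\,x)}{2\beta},\qquad \eta=\e^{f}.
\]
Then $V$ is $\Lambda$-Lipschitz exactly when $f$ is $a$-Lipschitz. Let $P_t$ be convolution with the density $p_t$ of $N(0,tI_d)$, and let $P=P_1$. The Cole--Hopf transformation \cite{LLO,JLY} gives
\begin{equation}\label{eq:K}
\rho_T=K\rho_0,\qquad K\rho=\eta\,P\Bigl(\frac{\rho}{P\eta}\Bigr).
\end{equation}

\begin{remark}\label{rem:scaling}
The regularized operator depends only on $V/\beta$ and $\beta T$. Replacing $(V,T)$ by $(V/G,TG)$ at fixed $\beta$ is therefore the same as replacing $\beta$ by $G\beta$. The choice $G=1/\beta$ in \cite[Theorem~3.4]{JLY} produces the operator with viscosity $1$.
\end{remark}

\subsection{The query model}

Registers may hold vectors of $L^2(\R^d)$, and operations that do not depend on the input are free. There are two oracles, which may also be inverted and controlled.
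\begin{itemize}
\item $U_{\rho_0}$ is an arbitrary unitary that maps a fixed reference vector to $\ket{\rho_0}=\rho_0/\|\rho_0\|$.
\item $O_V$ adds $V(x)$ to an answer register, at a precision chosen by the algorithm.
\end{itemize}
Our algorithm tolerates a sufficiently small uniform error in $V$, so we ignore rounding. In \cite{JLY} the potential is instead supplied through a preparation of the state $\ket{\eta}$. Theorem~\ref{thm:lowerU} and Corollary~\ref{cor:torus} allow any access to $V$ for free. Theorem~\ref{thm:lowerV} counts all evaluations of $V$, including those spent on building such a preparation.

\begin{definition}
An algorithm \emph{solves the state problem with parameters $(a,d,g)$} if it outputs a state within trace distance $1/10$ of $\ket{K\rho_0}$ whenever $f$ is $a$-Lipschitz and $\rho_0\in L^2(\R^d)$ is a probability density with $\|\rho_0\|\le g\|K\rho_0\|$.
\end{definition}

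An accurate algorithm that succeeds with constant probability and flags its success meets this definition after $\cO(1)$ repetitions.

A unitary $U$ is an \emph{$(\alpha,\varepsilon)$-block-encoding} of $A$ if $\|A-\alpha W_1^\dag UW_2\|\le\varepsilon$ for some isometries $W_1,W_2$ that do not depend on the input. We use two results on singular value transformation. They extend from matrices to bounded operators by the spectral theorem.

\begin{lemma}[Corollary 18 and Theorem 30 of \cite{GSLW}]\label{lem:qsvt}
Let $U$ be a $(1,0)$-block-encoding of $A$.
\begin{enumerate}
\item[(i)] If $Q$ is a real even polynomial of degree $k$ with $|Q|\le1$ on $[-1,1]$, then $\cO(k)$ calls to $U^{\pm1}$ give a $(1,0)$-block-encoding of $Q(\sqrt{A^\dag A})$.
\item[(ii)] If $\kappa>1$, $0<\mu,\delta<1/2$ and $\kappa\|A\|\le1-\mu$, then $\cO(\frac\kappa\mu\log\frac\kappa\delta)$ calls give a $(1,\delta)$-block-encoding of $\kappa A$.
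\end{enumerate}
\end{lemma}

\subsection{Estimates for the kernel}

Let $\gamma=N(0,I_d)$. For a Lipschitz function $G$, put $\Phi(s)=\int\e^{sG}\d\gamma$ and $\ell(s)=s^{-1}\log\Phi(s)$, with $\ell(0)=\int G\,\d\gamma$. The Gaussian logarithmic Sobolev inequality, in the form used in Herbst's argument \cite[Chapter~5]{Led}, states that
\begin{equation}\label{eq:herbst}
\ell'(s)\le\frac1{2\Phi(s)}\int|\nabla G|^2\e^{sG}\,\d\gamma\qquad(s>0).
\end{equation}
If $G$ is $L$-Lipschitz, then $\ell'\le L^2/2$. Hence $\gamma(|G-\ell(0)|>t)\le2\e^{-t^2/(2L^2)}$, and
\begin{equation}\label{eq:moments}
\Phi(s)\le\Phi(1)^s\,\e^{s(s-1)L^2/2}\qquad(s\ge1).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $f$ be $a$-Lipschitz.
\begin{enumerate}
\item[(i)] An operator with kernel $p_t(x-y)r(x,y)$ has norm at most $\sup_y\bigl(\int p_t(x-y)\,r(x,y)^2\,\d x\bigr)^{1/2}$.
\item[(ii)] $\|K\|\le\alpha_*$.
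\item[(iii)] The kernel of $K$ lies between $0$ and $p_1(x-y)\e^{a|x-y|+a\sqrt d}$. If $a$-Lipschitz functions converge pointwise to $f$, then the corresponding operators converge strongly to $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator in (i) is $W_1^\dag\,r\,W_2$, with the isometries
\begin{equation}\label{eq:W}
(W_1u)(x,y)=\sqrt{p_t(x-y)}\,u(x),\qquad (W_2u)(x,y)=\sqrt{p_t(x-y)}\,u(y),
\end{equation}
and the stated quantity bounds $\|rW_2\|$. For (ii), take $r=\eta(x)/P\eta(y)$ and use \eqref{eq:moments} with $s=2$. For (iii), use $\eta(x)\le\eta(y)\e^{a|x-y|}$, Jensen's inequality $P\eta\ge\eta\,\e^{-a\sqrt d}$, and dominated convergence.
\end{proof}

\paragraph{Overview.}
The division and the product in \eqref{eq:K} can each be unbounded, although $K$ is bounded. We therefore split $K$ into short steps and treat each step as a single operator. Its kernel is a heat kernel times a ratio of two values of $P_t\eta$. Estimating these values costs about $\e^{a^2/16}$ evaluations of $V$. The steps combine into a block-encoding with normalization $\cO(\alpha_*)$, and amplitude amplification then gives the exponent $\frac12+\frac1{16}=\frac9{16}$.

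\section{Quantum algorithm for Lipschitz potentials}\label{sec:alg}

In this section $0<\delta<1/2$ and $\lambda=2+a^2+\log(1/\delta)$.

\subsection{The denominator of the Hadamard division}

A value of $P_t\eta$ with $t\le1$ has the form $\int\e^G\d\gamma$, where $G$ is $a$-Lipschitz. The tilted measure $\e^G\gamma$ can have a bottleneck of size about $\e^{-a^2/2}$, as $G(z)=a|z_1|$ shows. We use instead its mixture with $\gamma$, a defensive mixture in the sense of \cite{Hes}.

Suppose for now that $\int\e^G\d\gamma\le1$, and put
\[
w=1+\e^G,\qquad \bar w=\int w\,\d\gamma\in[1,2],\qquad \nu=w\gamma/\bar w,\qquad \theta=\frac1{10\lambda}.
\]
The function $\log w$ is nonnegative and $a$-Lipschitz. Let $\mathsf M$ be the lazy preconditioned Crank--Nicolson chain \cite{CRSW} for $\nu$. From $z$ it proposes $z'=z\cos\theta+\xi\sin\theta$ with $\xi\sim\gamma$, and accepts with probability $\frac12\min\{1,w(z')/w(z)\}$. On $L^2(\nu)$ it is self-adjoint with $0\le\mathsf M\le I$. Its Dirichlet form is
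\begin{equation}\label{eq:dirichlet}
\mathcal E(\phi)=\langle\phi,(I-\mathsf M)\phi\rangle_\nu=\frac1{4\bar w}\,\E\bigl[|\phi(z)-\phi(z')|^2\min\{w(z),w(z')\}\bigr],
\end{equation}
where $z,\xi\sim\gamma$ are independent.

\begin{lemma}\label{lem:mix}
There is an integer $J=\cO(\lambda^6\e^{a^2/8})$, depending only on $a$ and $\delta$, such that $\Var_\nu(\mathsf M^J\phi)\le C\delta$ for every measurable $\phi:\R^d\to[0,1]$.
\end{lemma}

The passage from capacities to a weak Poincar\'e inequality, and from there to decay, is standard \cite{BCR,RW}. The exponent is decided in Step~1.

\begin{proof}
\textbf{Step 1: a capacity bound.} Let $u:\R^d\to[0,1]$ be Lipschitz with $\gamma(u=0)\ge1/2$. Put $\mu=\nu(u=1)$ and $E=\int|\nabla u|^2w\,\d\gamma$. We claim that
\begin{equation}\label{eq:cap}
\mu\le\delta+C_1E,\qquad C_1=4\e\lambda^2(1+a)^2\e^{a^2/8}.
\end{equation}
Suppose not, so that $\mu>\delta$ and $\mu>C_1E$. Define $\Phi$ and $\ell$ as in \eqref{eq:herbst} for the function $H=\log w-2\lambda(1-u)$. By Jensen's inequality and the assumptions on $u$,
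\begin{equation}\label{eq:ends}
\ell(0)\le\log2-\lambda,\qquad \ell(1)\ge\log\mu.
\end{equation}
Since $w\ge1$, we have $\e^{sH}\le w$ for $0\le s\le1$. Minkowski's inequality in \eqref{eq:herbst} therefore gives
\[
\ell'(s)\le\tfrac12\Bigl(a+2\lambda\sqrt{E/\Phi(s)}\Bigr)^2.
\]
Put $\Phi_0=\mu\,\e^{-a^2/8-1}$. Wherever $\Phi(s)\ge\Phi_0$, the second term in the bracket is at most $1/(1+a)$, so that $\ell'(s)\le a^2/2+1$.

We have $\Phi(0),\Phi(1)>\Phi_0$. If $\Phi$ took the value $\Phi_0$ in $(0,1)$, then at the largest such point $s$ we would have
\[
\log\Phi(s)=s\ell(s)\ge s\log\mu-s(1-s)\Bigl(\frac{a^2}2+1\Bigr)\ge\log\mu-\frac{a^2}8-\frac14>\log\Phi_0,
\]
which is impossible. So the bound on $\ell'$ holds on all of $(0,1]$, and $\ell(0)\ge\log\delta-a^2/2-1$. This contradicts \eqref{eq:ends} and proves \eqref{eq:cap}.

\textbf{Step 2: variances.} Let $\phi:\R^d\to[0,1]$ be Lipschitz with $\gamma$-median $\phi_0$, and let $\phi_+=(\phi-\phi_0)_+$. For $k\ge1$ put $u_k=\min\{1,(2^k\phi_+-1)_+\}$. Almost everywhere,
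\[
\phi_+^2\le16\sum_k4^{-k}\mathbf 1_{\{u_k=1\}},\qquad \sum_k4^{-k}|\nabla u_k|^2\le|\nabla\phi_+|^2.
\]
Apply \eqref{eq:cap} to each $u_k$, and treat $(\phi_0-\phi)_+$ in the same way. This gives
\begin{equation}\label{eq:wpi}
\Var_\nu\phi\le16C_1\int|\nabla\phi|^2w\,\d\gamma+11\delta.
\end{equation}

\textbf{Step 3: discrete moves.} Now let $\phi:\R^d\to[0,1]$ be measurable. Put $\bar\phi(z)=\E_\xi\,\phi(z')$ and $\mathcal I=\E[|\phi(z)-\phi(z')|^2w(z)]$. Differentiating the Gaussian kernel gives $\nabla\bar\phi(z)=\cot\theta\;\E_\xi[\xi(\phi(z')-\phi(z))]$. Hence $\bar\phi$ is Lipschitz, and the Cauchy--Schwarz inequality in each direction gives
\[
\int|\nabla\bar\phi|^2w\,\d\gamma\le\theta^{-2}\mathcal I,\qquad \int|\phi-\bar\phi|^2\,\d\nu\le\mathcal I.
\]
Applying \eqref{eq:wpi} to $\bar\phi$, we obtain $\Var_\nu\phi\le C\lambda^5\e^{a^2/8}\mathcal I+22\delta$.

To compare $\mathcal I$ with $\mathcal E(\phi)$ we use the Maurey--Pisier rotation \cite{Pis}. For $z_t=z\cos t+\xi\sin t$, the vectors $z_t$ and $\dot z_t$ are independent standard Gaussians. Since
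\[
Y:=\log w(z)-\log w(z')=-\int_0^\theta\nabla\log w(z_t)\cdot\dot z_t\,\d t,
\]
Jensen's inequality gives $\E\e^{sY}\le\e^{s^2a^2\theta^2/2}$. Thus $\Pr(Y>1)\le\e^{-50\lambda}$. On $\{Y\le1\}$ we have $w(z)\le\e\min\{w(z),w(z')\}$. Also $\|w\|_{L^2(\gamma)}\le2\e^{a^2/2}$ by \eqref{eq:moments}. Therefore $\mathcal I\le8\e\,\mathcal E(\phi)+2\e^{a^2/2-25\lambda}$, and
\begin{equation}\label{eq:wpi2}
\Var_\nu\phi\le C_2\,\mathcal E(\phi)+C\delta,\qquad C_2=C\lambda^5\e^{a^2/8}.
\end{equation}

\textbf{Step 4: decay.} The functions $\mathsf M^j\phi$ take values in $[0,1]$. Since $I-\mathsf M^2\ge I-\mathsf M$, their variances $v_j$ satisfy $v_j-v_{j+1}\ge\mathcal E(\mathsf M^j\phi)\ge(v_j-C\delta)/C_2$. Hence $v_j\le C\delta+\e^{-j/C_2}$, and we take $J=\lceil\lambda C_2\rceil$.
\end{proof}

\begin{lemma}\label{lem:coin}
Let $G$ be $a$-Lipschitz with $Z=\int\e^G\d\gamma\le1$. With $\e^{a^2/16}\poly(\lambda)$ quantum queries to $G$, one can toss a coin whose probability of heads is $Z/(1+Z)+\cO(\sqrt\delta)$.
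\end{lemma}

\begin{proof}
The reflection $(z,\xi)\mapsto(z\cos\theta+\xi\sin\theta,\;z\sin\theta-\xi\cos\theta)$ exchanges $z$ and $z'$. It induces a unitary $\mathsf R$ on $L^2(\gamma\otimes\gamma)$. Define the contraction $B:L^2(\gamma)\to L^2(\gamma\otimes\gamma)$ by
\[
B\psi=\frac{I-\mathsf R}2\Bigl[\sqrt{\min\{1,w(z')/w(z)\}}\;\psi(z)\Bigr].
\]
It has a $(1,0)$-block-encoding with $\cO(1)$ queries. By \eqref{eq:dirichlet}, $\|B(\sqrt w\,\phi)\|^2=\bar w\,\mathcal E(\phi)$, so $I-B^\dag B=w^{1/2}\,\mathsf M\,w^{-1/2}$.

Apply Lemma~\ref{lem:mix} to $\phi=w^{-1/2}$. It shows that $(I-B^\dag B)^J$ maps the constant function $1$ to within $\cO(\sqrt\delta)$ of $(\int\phi\,\d\nu)\sqrt w$. This last vector has norm at least $2^{-1/2}$.

On $[-1,1]$, the power $t^J$ is within $\delta$ of a polynomial of degree $\cO(\sqrt{J\lambda})$ that is bounded by $1$ \cite[Theorem~3.3]{SV}. Substitute $t=1-x^2$ and use Lemma~\ref{lem:qsvt}(i). After $\cO(\lambda)$ attempts at post-selection, we obtain the state $\sqrt{w/\bar w}$ with error $\cO(\sqrt\delta)$. Measuring it gives $z\sim\nu$. Declare heads with probability $\e^{G(z)}/w(z)$.
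\end{proof}

\begin{theorem}[Estimators for the denominator]\label{thm:est}
Let $G$ be any $a$-Lipschitz function and let $Z=\int\e^G\d\gamma$. For each sign, there is a quantum algorithm with $\e^{a^2/16}\poly(\lambda)$ queries whose output is within total variation distance $\delta$ of a random variable $X_\pm$ satisfying
\[
0\le X_\pm\le C\lambda Z^{\pm1},\qquad |\E X_\pm-Z^{\pm1}|\le\delta Z^{\pm1}.
\]
\end{theorem}

\begin{proof}
Draw $z\sim\gamma$. By \eqref{eq:herbst} and Gaussian concentration, $|G(z)-\log Z|\le a\sqrt{2\lambda}+a^2/2\le2\lambda$, except with probability $2\e^{-\lambda}\le\delta/3$. So $t=\lceil G(z)+3\lambda\rceil$ satisfies $\log Z\le t\le\log Z+6\lambda$.

As long as $Z\e^{-t}\le1$, Lemma~\ref{lem:coin} applied to $G-t$ supplies a coin of bias $\pi_t=Z\e^{-t}/(1+Z\e^{-t})$. Treat these coins as exact for the moment. Estimate $\pi_t$ to within $0.01$ from $\cO(\lambda)$ tosses. If the estimate is below $0.2$, then $Z\e^{-t}<1/\e$, so we may decrease $t$ by one and repeat. Except with probability $\delta/3$, this stops after $\cO(\lambda)$ rounds with $0.19\le\pi_t\le1/2$.

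With fresh tosses, let $N_+$ count the heads before the first tail, and let $N_-$ count the tails before the first head. Then $\E N_\pm=(Z\e^{-t})^{\pm1}$. Output $\e^{\pm t}\min\{N_\pm,\lceil10\lambda\rceil\}$. The truncation changes the mean by a fraction at most $0.81^{10\lambda}\le\delta$. Conditioned on a successful search for $t$, the output therefore has the properties required of $X_\pm$.

We stop after $\cO(\lambda^2)$ tosses in all cases. Using Lemma~\ref{lem:coin} with $c\delta^2/\lambda^4$ in place of $\delta$ makes their total error at most $\delta/3$.
\end{proof}

\subsection{Assembly of the block-encoding}

\begin{theorem}[Block-encoding of the regularized WPO]\label{thm:block}
Let $f$ be $a$-Lipschitz and $0<\varepsilon<1/2$. In every dimension, $K$ has an $(\alpha,\varepsilon\alpha_*)$-block-encoding with $\alpha\le3\alpha_*$ that uses $\e^{a^2/16}\poly(a,\log(1/\varepsilon))$ queries to $O_V$.
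\end{theorem}

\begin{proof}
\textbf{Step 1: short steps.} Put $m=\lceil\lambda^2\rceil$, $\tau=1/m$ and $\eta^{[j]}=P_{1-j\tau}\eta$ for $0\le j\le m$. Each $\log\eta^{[j]}$ is $a$-Lipschitz. By telescoping, $K=K_m\cdots K_1$, where $K_j$ has kernel
\[
p_\tau(x-y)\,r_j(x,y),\qquad r_j(x,y)=\frac{\eta^{[j]}(x)}{\eta^{[j-1]}(y)}.
\]
Fix $y$ and let $x=y+\sqrt\tau z$ with $z\sim\gamma$. Then $\E r_j=1$, and $\log r_j$ is $a\sqrt\tau$-Lipschitz in $z$, where $a^2\tau\le1/\lambda$. Use \eqref{eq:moments} with $s=2$ and with $s=\lambda$, together with Lemma~\ref{lem:kernel}(i):
\begin{equation}\label{eq:short}
\|K_j\|\le\e^{a^2\tau/2},\qquad \E\bigl[r_j^2\,\mathbf 1_{\{r_j>\e\}}\bigr]\le\e^{2-\lambda}\,\E r_j^\lambda\le\e^{2-\lambda/2}.
\end{equation}

\textbf{Step 2: encoding one step.} Given $(x,y)$, run Theorem~\ref{thm:est} independently with sign $+$ for $\eta^{[j]}(x)$ and with sign $-$ for $\eta^{[j-1]}(y)$. Accept with probability $\min\{1,X_+X_-/A\}$, where $A=C\lambda^2$ with $C$ large. Let $\tilde r_j(x,y)\in[0,A]$ be $A$ times the overall acceptance probability. If $r_j\le\e$, the ideal variables satisfy $X_+X_-\le A$, and so $\tilde r_j=r_j+\cO(A\delta)$.

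Let $\tilde K_j$ have kernel $p_\tau\tilde r_j$. By \eqref{eq:short} and Lemma~\ref{lem:kernel}(i),
\[
\|\tilde K_j-K_j\|\le\delta_1:=C\lambda^2\delta^{1/4}.
\]
Run the test coherently, controlled on $(x,y)$, copy its verdict to a flag, and run it backwards. This block-encodes multiplication by $\tilde r_j/A$. Composing with the isometries \eqref{eq:W} gives an $(A,0)$-block-encoding of $\tilde K_j$.

\textbf{Step 3: multiplying the steps.} Choose $\delta=(\varepsilon/(2+a))^{C}$ with $C$ so large that $m\delta_1\le\varepsilon/10$. Put $\alpha_1=(1+\tau)\e^{a^2\tau/2}$. Then $\|\tilde K_j\|/\alpha_1\le1-\tau/4$. By Lemma~\ref{lem:qsvt}(ii), $\poly(\lambda)$ calls to the encoding of Step~2 give a $(1,2\delta_1)$-block-encoding of the contraction $K_j/\alpha_1$. Their product, with separate ancillas, encodes $K/\alpha_1^m$ with error at most $2m\delta_1$. Finally, $\alpha=\alpha_1^m\le\e\,\alpha_*$.
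\end{proof}

\subsection{The query complexity}

\begin{theorem}[Preparation of the terminal density]\label{thm:state}
Let $V$ be $\Lambda$-Lipschitz, let $\|\rho_0\|\le g\|\rho_T\|$, and let $0<\varepsilon<1/2$. In every dimension, a state within $\varepsilon$ of $\ket{\rho_T}$ can be prepared with probability at least $0.99$, and with a success flag, using
\begin{itemize}
\item $\cO\bigl(g\,\e^{\Lambda^2T/(4\beta)}\bigr)$ queries to $U_{\rho_0}$,
\item $g\,\e^{9\Lambda^2T/(32\beta)}\poly\bigl(a,\log(2+g/\varepsilon)\bigr)$ queries to $O_V$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:kernel}(ii) gives $g\alpha_*\ge1$. Use Theorem~\ref{thm:block} with accuracy $\varepsilon/(4g\alpha_*)$, and apply the block-encoding to $\ket{\rho_0}$. The successful branch has amplitude $\Omega(1/(g\alpha_*))$, and after normalization it is within $\varepsilon$ of $\ket{\rho_T}$. Amplitude amplification takes $\cO(g\alpha_*)$ rounds.
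\end{proof}

\section{Lower bounds}\label{sec:lower}

The identity $K(P\eta)=\eta$ says that, on one particular input, the WPO runs the heat equation backwards. We choose $\eta$ so that this enlarges the norm as much as Lemma~\ref{lem:kernel}(ii) permits. Initial densities below are written up to a positive factor.

\subsection{The cone}

\begin{lemma}\label{lem:cone}
Let $a\ge1$, $n\ge30a^4$, and $\eta_*(x)=\e^{-a|x|}$ on $\R^n$.
\begin{enumerate}
\item[(i)] $\|P_t\eta_*\|\le2\alpha_*^{-t}\|\eta_*\|$ for $t=1,2$.
\item[(ii)] There is an integer $k$ for which the bounded set $S=\{\e^{-k-1}<P\eta_*\le\e^{-k}\}$ and the functions $v=\mathbf 1_S\,P\eta_*$ and $F=\eta_*\,P\mathbf 1_S\neq0$ satisfy
\begin{equation}\label{eq:shell}
\|v\|\le8n\,\alpha_*^{-1}\|F\|,\qquad \|Pv\|\le8n\,\alpha_*^{-2}\|F\|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} The Fourier transform of $\eta_*$ is proportional to $(a^2+|\xi|^2)^{-(n+1)/2}$. Under the probability measure proportional to $|\hat\eta_*|^2\d\xi$, the variable $\zeta=|\xi|^2/a^2$ has density proportional to $\zeta^{n/2-1}(1+\zeta)^{-n-1}$. Put $s=ta^2\le2a^2$. Since $\zeta\ge1+\log\zeta$,
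\[
\frac{\|P_t\eta_*\|^2}{\|\eta_*\|^2}=\E\e^{-s\zeta}\le\e^{-s}\,\E\zeta^{-s}
=\e^{-s}\,\frac{\Gamma(\frac n2-s)\,\Gamma(\frac n2+1+s)}{\Gamma(\frac n2)\,\Gamma(\frac n2+1)}
\le\e^{-s}\Bigl(\frac{\frac n2+1+s}{\frac n2-1-s}\Bigr)^{s}.
\]
The last step uses $\log(x-1)\le(\log\Gamma)'(x)\le\log x$. The final power is at most $\e$, because $s(2+2s)\le12a^4\le\frac n2-1-s$.

\textbf{Part (ii).} Let $X$ have density $\eta_*^2/\|\eta_*\|^2$, so that $a\E|X|=n/2$. Let $Y=X+\xi$, with $\xi$ an independent standard Gaussian. The variable $-\log P\eta_*(Y)$ is nonnegative, and by Jensen's inequality its mean is at most $n/2+a\sqrt{2n}\le n$. So it is below $2n$ with probability at least $1/2$, and some integer $k\in[0,2n)$ has $\Pr(Y\in S)\ge1/(4n)$.

Since $\langle\eta_*,F\rangle=\|\eta_*\|^2\Pr(Y\in S)$, we get $\|F\|\ge\|\eta_*\|/(4n)$. Now use $0\le v\le P\eta_*$, $0\le Pv\le P_2\eta_*$ and part (i).
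\end{proof}

\subsection{Preparations of the initial density}

\begin{theorem}\label{thm:lowerU}
Let $a\ge1$, $d\ge30a^4$ and $g\ge8/\alpha_*$. There is a fixed $a$-Lipschitz function $f$ for which solving the state problem requires $\Omega(g\alpha_*)$ queries to $U_{\rho_0}$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:cone} with $n=d$. Let $f(x)=-a\min\{|x-x_1|,|x-x_2|\}$, and let $v_i$ be the translate of $P\eta_*/\|P\eta_*\|$ centered at $x_i$. As $|x_1-x_2|\to\infty$, Lemma~\ref{lem:kernel}(iii) shows that $Kv_i$ approaches the corresponding translate of $\eta_*/\|P\eta_*\|$. Fix the points so far apart that $\|Kv_i\|\ge\alpha_*/4$ and the states $\ket{Kv_1},\ket{Kv_2}$ have overlap below $0.01$.

Put $t=8/(g\alpha_*)\le1$ and $\rho^{(i)}=u+tv_i$, where $u$ is the $L^2$-normalized indicator of a small ball. Then $1\le\|\rho^{(i)}\|\le2$. By positivity, $\|K\rho^{(i)}\|\ge t\alpha_*/4=2/g$, so both inputs satisfy the promise. As the ball shrinks, $\|u\|_{L^1}\to0$, and hence $\|Ku\|\to0$ by Lemma~\ref{lem:kernel}(iii). We may therefore assume that the two target states have overlap below $0.1$.

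The states $\ket{\rho^{(1)}}$ and $\ket{\rho^{(2)}}$ differ by $\cO(t)$. Composing a preparation of the first with a plane rotation gives a preparation of the second at operator distance $\cO(t)$. After $q$ queries the two outputs differ by $\cO(qt)$, so $q=\Omega(1/t)$.
\end{proof}

The example can be placed within the hypotheses of \cite[Theorem~3.4]{JLY}, which asserts that $\cO(\e^{3V^*/2}\|\rho_0\|_{L^2}\log(1/\varepsilon))$ queries to $U_{\rho_0}$ suffice.

\begin{corollary}\label{cor:torus}
Fix $V^*>0$. For every sufficiently small $\beta$, there are $d$, $T$ and a known smooth potential $0\le V\le V^*$ on the unit torus with the following property. Preparing $\ket{\rho_T}$ within trace distance $1/10$, for all smooth densities with $\|\rho_0\|_{L^2}\le2$, requires
\[
\Omega\bigl((\beta/V^*)^2\,\e^{V^*/(12\beta)}\bigr)
\]
queries to $U_{\rho_0}$. The same holds on every sufficiently fine grid.
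\end{corollary}

\begin{proof}
Take $a^2=V^*/(6\beta)$ and $d=n=\lceil30a^4\rceil$. With the notation of Lemma~\ref{lem:cone}(ii), let
\[
\eta=\min\bigl\{\max\{\e^k\eta_*,1\},\,\e^{3a^2}\bigr\}.
\]
This equals $1$ outside a ball, and the corresponding potential has oscillation at most $V^*$. On $S$ we have $P\eta\le1+\e^kP\eta_*\le4\e^kP\eta_*$. Hence $Kv\ge F/4$ wherever $\e^k\eta_*\le\e^{3a^2}$.

Write $F(x)=\int p_1(x-y)r(x,y)v(y)\,\d y$ with $r=\eta_*(x)/P\eta_*(y)$. At the remaining points $x$, we have $r>\e^{3a^2}$ for all $y\in S$. By \eqref{eq:moments} with $s=4$, $\E[r^2\mathbf 1_{\{r>\e^{3a^2}\}}]\le1$. So by Lemma~\ref{lem:kernel}(i), the part of $F$ at these points has norm at most $\|v\|$. With \eqref{eq:shell}, for large $a$,
\[
\|Kv\|\ge\tfrac14(\|F\|-\|v\|)\ge c\,n^{-1}\alpha_*\|v\|.
\]

Place $\eta$ and $v$ on a torus of side $L$, with operator $K_L$. Consider the inputs $u=L^{-n/2}$ and $u+v/\|Kv\|$, and let $L\to\infty$. From $|K_L1-1|\le(\eta-1)+P_2(\eta-1)$ we get $\|K_Lu-u\|\to0$. The periodic heat kernel dominates the Euclidean one, and the periodic $P\eta$ converges uniformly on $S$, so $\liminf\|K_Lv\|\ge\|Kv\|$. Since $K_L$ preserves mass, $\langle u,K_Lv\rangle\to0$.

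For large $L$, the targets are thus at trace distance at least $0.7$, while the inputs differ by $\cO(n/\alpha_*)$. As in Theorem~\ref{thm:lowerU}, $\Omega(\alpha_*/n)$ queries are needed. Setting $2\beta T=L^{-2}$ gives the unit torus, on which both probability densities have norm at most $2$. A slight mollification of $\eta$ and $v$, followed by sampling on a fine grid, changes these states arbitrarily little.
\end{proof}

\subsection{Evaluations of the potential}

The cone amplifies the input $v$ only while the denominator $P\eta$ stays small on $S$. We now build wells of the potential that enlarge the denominator throughout a region but occupy very little of it.

\begin{lemma}[Hidden wells]\label{lem:wells}
Let $a\ge1$, $n\ge30a^4$ and $0<b\le a/2$, and let $Q\subset\R^n$ be a cube. There is a random $a$-Lipschitz function $h\ge0$, whose size and support are bounded deterministically, such that
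\begin{enumerate}
\item[(i)] $\Pr(h(x)\ne0)\le\e\,n^2\e^{-b^2/2}$ for every $x\in\R^n$;
\item[(ii)] in every realization, $P\e^h\ge c\,a^{-1}\e^{a^2/2-ab}$ on all of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=a+n/b$. By Rogers' theorem \cite{Rog}, $\R^n$ has a periodic covering by balls of radius $R$ with density at most $n\log n+n\log\log n+5n\le n^2$. Translate it uniformly at random over a period cell, and let $\mathcal C$ be the set of centers within distance $R$ of $Q$. Define
\[
h(x)=a\bigl(R-b/2-\operatorname{dist}(x,\mathcal C)\bigr)_+.
\]
For (i),
\[
\Pr(h(x)\ne0)\le n^2\Bigl(1-\frac b{2R}\Bigr)^n\le n^2\exp\Bigl(-\frac{b^2/2}{1+ab/n}\Bigr)\le\e\,n^2\e^{-b^2/2}.
\]

For (ii), take $y\in Q$ and a center at distance $t\le R$ from $y$. Decompose a standard Gaussian $\xi$ into its component $\xi_1$ towards this center and the remainder $\xi^\perp$. Put $s=(t-n/b)_+\le a$. The event
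\[
s\le\xi_1\le s+1/a,\qquad |\xi^\perp|^2\le n
\]
has probability at least $c\,a^{-1}\e^{-a^2/2}$. On it $|t-\xi_1|\le n/b$, so $y+\xi$ lies within $\sqrt{n^2/b^2+n}\le n/b+b/2$ of the center. Hence $h(y+\xi)\ge a(a-b)$, which gives (ii).
\end{proof}

\begin{theorem}\label{thm:lowerV}
There are absolute constants $a_0,C_0$ such that the following holds. Let $a\ge a_0$, $d\ge61a^4$ and $C_0a^4/\alpha_*\le g\le1$. There is a fixed density $\rho_0$ for which solving the state problem requires
\[
\Omega\Bigl(a^{-8}\,g\alpha_*\exp\Bigl(\frac{\log^2g}{4a^2}\Bigr)\Bigr)
\]
queries to $O_V$.
\end{theorem}

\begin{proof}
Put $n=\lceil30a^4\rceil$. We work on $\R^n\times\R^n$ and satisfy the promise with $g/2$ in place of $g$. Further coordinates are then handled by letting $f$ ignore them and tensoring $\rho_0$ with the indicator of a large cube.

\textbf{Step 1: the instances.} Set
\[
b=\frac{1+\log(1/g)}a,\qquad N=\bigl\lfloor(c_0\,g\alpha_*/n)^2\bigr\rfloor,
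\]
where the small constant $c_0$ is fixed below. Then choose $C_0$ so that $N\ge100$ and $b\le a/2$.

Take translates $Q_1,\dots,Q_N$ of a cube in $\R^n$. The cube is so large that their $L^2$-normalized indicators satisfy $\|Pu_j\|\ge1/2$. Let $h_1,\dots,h_N$ be independent functions given by Lemma~\ref{lem:wells} for these cubes. We place the cubes so far apart that the supports of the $h_j$ are always disjoint. With $k,S,v,F$ from Lemma~\ref{lem:cone}(ii), define for $0\le i\le N$
\[
H_i=\sum_{j\ne i}h_j,\qquad \eta^{(i)}(x,x')=\eta_*(x)+\e^{-k}\e^{H_i(x')},\qquad \rho_0=v\otimes\sum_{j=1}^Nu_j.
\]
Both summands of $\eta^{(i)}$ have $a$-Lipschitz logarithms, hence so does $\eta^{(i)}$. Let $K^{(i)}$ be its operator. Instance $0$ has wells at every cube. Instance $i\ge1$ has wells at every cube except $Q_i$.

\textbf{Step 2: the output reveals $i$.} Fix $i\ge1$ and put $Z=P\e^{H_i}$. The denominator in \eqref{eq:K} is $P\eta_*(y)+\e^{-k}Z(y')$.

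If the cubes are far enough apart, then $Z\le2$ on $Q_i$. So the denominator is at most $7P\eta_*$ on $S\times Q_i$, and
\begin{equation}\label{eq:on}
K^{(i)}(v\otimes u_i)\ge\tfrac17F\otimes Pu_i,\qquad \|K^{(i)}(v\otimes u_i)\|\ge\tfrac1{14}\|F\|.
\end{equation}

Let $U=\sum_{j\ne i}u_j$. On its support, Lemma~\ref{lem:wells}(ii) gives $Z\ge D:=c\,g\alpha_*/a$. Drop $P\eta_*$ from the denominator, and treat the two summands of $\eta^{(i)}$ separately. Since $v\le\e^{-k}\mathbf 1_S$,
\[
0\le K^{(i)}(v\otimes U)\le D^{-1}F\otimes PU+Pv\otimes\e^{H_i}P(U/Z).
\]
The last factor is the WPO for $H_i$ applied to $U$, so its norm is at most $\alpha_*\sqrt N$ by Lemma~\ref{lem:kernel}(ii). By \eqref{eq:shell} and $g\le1$,
\begin{equation}\label{eq:off}
\|K^{(i)}(v\otimes U)\|\le\sqrt N\Bigl(\frac1D+\frac{8n}{\alpha_*}\Bigr)\|F\|\le Cc_0\|F\|.
\end{equation}
Positivity, \eqref{eq:shell} and \eqref{eq:on} also give
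\[
\frac{\|\rho_0\|}{\|K^{(i)}\rho_0\|}\le\frac{14\sqrt N\,\|v\|}{\|F\|}\le112\,c_0\,g.
\]

Choose $c_0$ so that this ratio is at most $g/2$ and the right side of \eqref{eq:off} is at most $\|F\|/1400$. Then $\ket{K^{(i)}\rho_0}$ is within trace distance $0.01$ of $\ket{K^{(i)}(v\otimes u_i)}$. Measure $x'$ in the latter state and return the index of the nearest cube. By Lemma~\ref{lem:kernel}(iii) and \eqref{eq:on}, the answer is $i$ with probability at least $0.99$, in every realization, once the cubes are far enough apart. An algorithm for the state problem therefore finds $i$ with probability at least $0.88$.

\textbf{Step 3: the adversary bound.} Purify an algorithm that makes $q$ queries. Let $\Psi_t^i$ be its state on instance $i$ after $t$ queries and the free operation that follows them. This is defined for $i=0$ too, whether or not that instance satisfies the promise. Put
\[
\mathcal W_t=\frac1N\sum_{i=1}^N\E\,\langle\Psi^0_t,\Psi^i_t\rangle,
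\]
so that $\mathcal W_0=1$. If $\pi_i$ is the probability of the answer $i$ on instance $0$, then $|\langle\Psi_q^0,\Psi_q^i\rangle|\le\sqrt{\pi_i}+\sqrt{0.12}$. Hence $|\mathcal W_q|\le N^{-1/2}+\sqrt{0.12}<1/2$.

Let $\Pi_i$ project onto the query points with $h_i(x')\ne0$. The oracles of instances $0$ and $i$ agree at all other points. The projections $\Pi_i$ are mutually orthogonal, so $\sum_i\|\Pi_i\Psi_t^0\|^2\le1$. The state $\Psi_t^i$ is independent of $h_i$, so Lemma~\ref{lem:wells}(i) gives $\E\|\Pi_i\Psi^i_t\|^2\le p:=\e\,n^2\e^{-b^2/2}$. By the Cauchy--Schwarz inequality,
\[
|\mathcal W_{t+1}-\mathcal W_t|\le\frac2N\sum_{i=1}^N\E\bigl[\|\Pi_i\Psi_t^0\|\,\|\Pi_i\Psi_t^i\|\bigr]\le2\sqrt{p/N}.
\]
Therefore $q\ge\frac14\sqrt{N/p}\ge c\,n^{-2}g\alpha_*\e^{b^2/4}$, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $a$ be sufficiently large and $d\ge61a^4$.
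\begin{enumerate}
\item[(i)] If $Ag$ queries to $O_V$ solve the state problem for every $g\ge1/\alpha_*$, then $A\ge c\,a^{-9}\e^{9a^2/16}$.
\item[(ii)] If $q$ queries to $O_V$ give an $(\alpha,1)$-block-encoding of $K$ for every $a$-Lipschitz $f$, then $\alpha\ge\alpha_*/2-1$ and $q\alpha\ge c\,a^{-9}\e^{9a^2/16}$.
\end{enumerate}
Thus the normalization in Theorem~\ref{thm:block} is optimal up to a constant. At that normalization, its query count is optimal up to polynomial factors.
\end{corollary}

\begin{proof}
For $g=C_0a^4/\alpha_*$ we have $\log^2g/(4a^2)\ge a^2/16-\frac14\log(C_0a^4)$, so Theorem~\ref{thm:lowerV} gives (i). The cone has $\|K\|\ge\|\eta_*\|/\|P\eta_*\|\ge\alpha_*/2$, which gives the first bound in (ii). For the same $g$, an error of $1$ is negligible compared with $\|K\ket{\rho_0}\|\ge1/g$. Amplitude amplification therefore solves the state problem with $\cO(gq\alpha)$ queries, and the second bound follows as in (i).
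\end{proof}

\section{Conclusion and outlook}\label{sec:end}

For Lipschitz potentials given by an evaluation oracle, the query cost of the regularized WPO can be made independent of the dimension and of the range of the potential. The dependence on the viscosity remains. In high dimension, the best coefficients of the norm ratio $g$ are $\e^{\Lambda^2T/(4\beta)}$ for state preparations and $\e^{9\Lambda^2T/(32\beta)}$ for evaluations, up to polynomial factors. The first comes from a cone on which the operator undoes heat flow. The additional factor in the second is the cost of finding wells that change the denominator of the Hadamard division.

Three questions are left open.
\begin{itemize}
\item \textbf{A fixed norm ratio.} Let $g=\alpha_*^{-s}$ with $0\le s<1$ fixed. Our bounds place the number of evaluations between $g\,\e^{(8+s^2)a^2/16}$ and $g\,\e^{9a^2/16}$, up to polynomial factors. We do not know which is closer to the truth. The algorithm makes no use of the positivity of $\rho_0$.
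\item \textbf{Bounded curvature.} Our examples have no uniform bound on the Hessian. Such a bound may lower both exponents.
\item \textbf{Low dimension.} The examples use a dimension that grows polynomially in $\Lambda^2T/\beta$. The best dependence on $\beta$ in fixed dimension is not addressed here.
\end{itemize}

\end{document}
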